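\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sign}{sign}

\title{Sampling individual eigenvalues of circular and Jacobi
$\beta$-ensembles in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $\beta>0$ we give an algorithm that returns the $j$th
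eigenvalue of the circular $\beta$-ensemble of order $n$ in a number of real
arithmetic operations that is polynomial in $\log(n/\varepsilon)$, in the
worst case and without preprocessing. Any number of eigenvalues may be
requested, adaptively, and all the answers belong to one random spectrum whose
law is within $\varepsilon$ of the exact one in total variation. The same
holds for the trigonometric Jacobi $\beta$-ensembles with fixed nonnegative
edge exponents. The Haar measures of the unitary, orthogonal and symplectic
groups correspond to $\beta=2$. No determinantal structure is used. We
transfer the long-range repulsion to an auxiliary multiscale field, and use
the loop equation to show that the coefficients of this field are almost
independent. The degree of the polynomial is large, so the result concerns
complexity and does not yet give a practical method.

\medskip
\noindent\textbf{AMS subject classifications.} 15B52, 60B20, 65C05, 68W20.
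\end{abstract}

\section{Introduction}

Many questions in random matrix theory involve only a few eigenvalues of a
very large matrix: a gap at a given place, the number of eigenvalues in an
arc, or the correlation between distant parts of the spectrum. Some of these
quantities vary with $\log n$, where $n$ is the order of the matrix, so that
their asymptotic behavior appears only when the spectrum is too large to be
stored. It is therefore natural to ask whether part of the spectrum can be
sampled without generating the rest.

We study this question for two families of distributions. The \emph{circular
$\beta$-ensemble} consists of $n$ points $\eu^{\iu\theta_j}$ with density
proportional to
\begin{equation}\label{eq:cbe}
 \prod_{j<k}|\eu^{\iu\theta_j}-\eu^{\iu\theta_k}|^\beta,
 \qquad 0\le\theta_1<\dots<\theta_n<2\pi .
\end{equation}
For $\beta=2$ these are the eigenvalues of a Haar-distributed matrix in
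$U(n)$, and $\beta=1$ and $\beta=4$ give Dyson's other two circular ensembles.
For even $n$ and $a,b\ge0$, the \emph{Jacobi $\beta$-ensemble} consists of $n$
points $\eu^{\pm\iu\theta_j}$ with density proportional to
\begin{equation}\label{eq:jac}
 \prod_{j<k}|\cos\theta_j-\cos\theta_k|^\beta
 \prod_j\sin^a(\theta_j/2)\cos^b(\theta_j/2),
 \qquad 0<\theta_1<\dots<\theta_{n/2}<\pi .
\end{equation}
For $\beta=2$ and $a,b\in\{0,2\}$ these are the nonreal eigenvalues of
Haar-distributed matrices from the compact symplectic groups and from the two
components of the orthogonal groups \cite[Chapter 2]{forrester}.

Following the work of Dumitriu and Edelman \cite{de} on tridiagonal matrices,
Killip and Nenciu \cite{kn} realized both families as spectra of unitary
Hessenberg matrices with $n$ independent parameters. Fasi and Robol \cite{fr}
sample the Hessenberg form of a Haar-distributed matrix in factored form and
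obtain its spectrum in $O(n^2)$ operations. Whatever eigensolver is used, a
method that draws these parameters needs at least $n$ operations before it
returns one eigenvalue. Sublinear methods have been published for particular
marginals of the Gaussian ensembles. The largest eigenvalue can be approximated
from a corner of order about $n^{1/3}$ of the tridiagonal model \cite{esw}, and
Devroye and Hamdan \cite{dh} sample one uniformly chosen eigenvalue of the
Gaussian unitary ensemble in sublinear expected time. These methods do not give
the joint law of eigenvalues with arbitrary prescribed indices.

We show that, for every fixed $\beta>0$ and $a,b\ge0$, any $\theta_j$ in
\eqref{eq:cbe} or \eqref{eq:jac} can be produced in a number of operations
that is polynomial in $\log(n/\varepsilon)$. The answer does not depend on
which other indices have been requested, and the vector of all the answers is
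within $\varepsilon$ of the exact law in total variation
(Theorems~\ref{thm:main} and~\ref{thm:jac}). This is local access to a huge
random object, in the sense of \cite{bry,ggn}.

The difficulty is that all eigenvalues repel each other, and that the position
of each of them fluctuates on every scale. For general $\beta$ there is no
determinantal or Pfaffian formula with which to integrate out the unseen
eigenvalues. We use the Hessenberg model only to prove a rigidity estimate
(Section~\ref{sec:rigid}). In Section~\ref{sec:field} we add to the eigenvalues
an auxiliary field, written as a sum of localized functions at all scales
larger than a polylogarithmic length $L$. Given the field, the eigenvalues form
a weak perturbation of a convex system of finite range, which can be sampled
locally (Section~\ref{sec:inner}). A coefficient of the field, on the other
hand, may interact with all $n$ eigenvalues. The main step
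(Section~\ref{sec:outer}) is an integration by parts that rewrites this
interaction as a sum of two-point terms whose \emph{absolute values} add up to
$1/L$ times a fixed power of $\log(n/\varepsilon)$, at every scale. A
coefficient can then be resampled by inspecting a few random eigenvalues, and
most of the time none at all.

Several of the tools are classical. The auxiliary field is a
Hubbard--Stratonovich transformation combined with a multiscale decomposition
of a Gaussian covariance, as in \cite{bgm}. Confining a log-gas by a quadratic
term goes back to Erd\H os, Schlein and Yau \cite{esy}, and the integration by
parts is the loop equation used by Johansson \cite{joh}. The sampling
techniques are recalled, with their sources, in Section~\ref{sec:tools}.

We close with some conventions. An operation is an arithmetic operation or a
comparison on real numbers, an evaluation of an elementary function, a uniform
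or Gaussian draw, or an operation on an index of $O(\log(n/\varepsilon))$ bits.
We do not analyze rounding errors. The positive constants $c$ and $C$ depend
only on $\beta,a,b$ and may change from line to line. For $n\ge2$ and
$0<\varepsilon<1/2$ we set
\begin{equation}\label{eq:param}
 \ell=\lceil\log(n/\varepsilon)\rceil+\ell_0,\qquad L=\ell^{32},\qquad
 R=\ell^4L,\qquad B=4\ell^2R,
\end{equation}
where the integer $\ell_0$ is large enough in terms of $\beta,a,b$. We write
$\poly(\ell)$ for a quantity bounded by a fixed power of $\ell$. A quantity is
\emph{negligible} if it is at most $C\eu^{-c\ell^2}$ in modulus. It remains so
after multiplication by $n^C\poly(\ell)$, and it is smaller than $\varepsilon$.
Two laws are \emph{close} if their total variation distance is negligible. We
denote by $d(y)$ the distance from $y\in\R$ to $n\Z$. In
Sections~\ref{sec:rigid}--\ref{sec:outer} we assume that $n\ge L^2$.

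\section{Rejection sampling and backward evaluation}\label{sec:tools}

Groups of $\poly(\ell)$ eigenvalues will be drawn with the hit-and-run sampler
of Lov\'asz and Vempala \cite{lv}, which we use in the following form.

\begin{proposition}\label{prop:lv}
Let $E\colon\R^N\to\R\cup\{\infty\}$ be convex, and suppose that we know a
point $y$ and a number $P\ge1$ such that $E=\infty$ outside the ball of radius
$P$ about $y$, and $E\le\inf E+P$ on the ball of radius $1/P$ about $y$. Then
one can draw a point of $\{E<\infty\}$ whose law is within $\eta$ in total
variation of the density proportional to $\eu^{-E}$, using a number of
operations and evaluations of $E$ that is polynomial in $N$, $P$ and
$\log(1/\eta)$.
\end{proposition}

The next lemma reweights a law by a function of which we only have unbiased
estimates. It is the Poisson acceptance rule used in the exact simulation of
diffusions \cite{bpr}. Its application to an estimated derivative, which we
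make in Section~\ref{sec:outer}, is also the basis of \cite{ccdr}.

\begin{lemma}\label{lem:reject}
Let $0<\kappa\le1/\ell$. Suppose that we can draw a proposal $s$ from a law
$\mu$ and, given $s$, independent estimates $X\in[-\kappa,\kappa]$ with mean
$f(s)$. Then we can sample from a law close to the one proportional to
$\eu^{f}\mu$ with at most $N_0$ estimates and $N_0+1$ proposals. Here
$N_0\le\ell^2$ is a random number that is drawn in advance and satisfies
$\E N_0\le3\kappa$.
\end{lemma}

\begin{proof}
Draw $s$ and a Poisson number, with mean $2\kappa$, of estimates $X_i$. Accept
$s$ with probability $\prod_i(1/2+X_i/(2\kappa))$, and otherwise start again.
Given $s$, the probability of acceptance is $\eu^{f(s)-\kappa}$, so the output
has the required law. A trial whose Poisson number is zero is accepted. Hence
the number of estimates is at most the sum of the Poisson numbers up to the
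first zero. This sum has mean $2\kappa\eu^{2\kappa}\le3\kappa$ and a bounded
exponential moment. Returning the current proposal when more than $\ell^2$
estimates would be needed changes the law negligibly.
\end{proof}

Consider now a state with at most $n$ coordinates. An \emph{update} uses its
own independent random numbers, reads some coordinates, possibly adaptively,
and overwrites a prescribed set of coordinates. A \emph{sweep} is a fixed
sequence of at most $n$ updates that overwrites every coordinate. The
\emph{backward evaluation} of a coordinate after several sweeps executes the
last update that wrote it. Whenever this update reads a coordinate, we
recursively execute the last earlier update that wrote that coordinate, unless
we have already done so in this evaluation. The following is a version of the
arguments in \cite{aj,ffg,pw}.

\begin{lemma}\label{lem:back}
Suppose that each update reads at most $N$ coordinates, whatever the state,
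where $N$ depends only on the random numbers of that update, $N\le K$ for an
integer $K$, and $\E N\le1/2$. Let $M=K^2\ell^2$, perform $M+1$ sweeps, and
abort a backward evaluation if it requires more than $M$ updates. Except with
negligible probability, no evaluation aborts and the evaluations return the
final state of the chain, for every initial state.
\end{lemma}

\begin{proof}
List the updates of an evaluation in the order in which they are started. Which
update comes next is determined by the random numbers of the previous ones, so
its number $N$ has conditional mean at most $1/2$. If the evaluation aborts,
the first $M$ of these numbers add up to at least $M$. By the Azuma--Hoeffding
inequality this has probability at most $\eu^{-M/(2K^2)}=\eu^{-\ell^2/2}$, and
we take a union bound over the coordinates. Each read goes back at most one
sweep, so the initial state is never read.
\end{proof}

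Suppose in addition that every update moves a certain law by a negligible
amount. Taking the initial state from that law, we see that the vector of all
backward evaluations has a law close to it.

\section{The Hessenberg form and the rigidity of the spectrum}\label{sec:rigid}

For either ensemble let
$h(y)=\sum_\theta\big(\tfrac12-\{y/n-\theta/(2\pi)\}\big)$, where the sum runs
over the $n$ eigenvalues $\eu^{\iu\theta}$ and $\{\cdot\}$ is the fractional
part. This function has slope $-1$ and jumps by $1$ at each eigenvalue. The
following estimate is standard, see for instance \cite{killip}.

\begin{lemma}\label{lem:rigid}
For \eqref{eq:cbe} and \eqref{eq:jac} we have
$\Prob(\sup|h|>s)\le n^C\eu^{-s}$ for all $s>0$.
\end{lemma}

\begin{proof}
We use the model of \cite{kn}. There are independent random variables
$\alpha_0,\dots,\alpha_{n-1}$, the last on the unit circle and the others
inside it, with $|\E\alpha_k|+\E|\alpha_k|^2\le C/(n-k)$, such that the
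eigenvalues are the zeros of the polynomial $\Phi_n$ defined by
\[
 \Phi_0=\Phi_0^*=1,\qquad
 \Phi_{k+1}=\zeta\Phi_k-\overline{\alpha}_k\Phi_k^*,\qquad
 \Phi_{k+1}^*=\Phi_k^*-\alpha_k\zeta\Phi_k .
\]
Thus $\prod_\theta(1-\zeta\eu^{-\iu\theta})=\Phi_n^*(\zeta)
=\prod_k(1-\alpha_kb_k(\zeta))$, where $b_k=\zeta\Phi_k/\Phi_k^*$ is a Blaschke
product that depends only on $\alpha_0,\dots,\alpha_{k-1}$. Take the logarithms
that vanish at $\zeta=0$ and let $\zeta\to\eu^{2\pi\iu y/n}$. For fixed $y$ we
obtain, almost surely, $-\pi h(y)=\sum_k\Arg(1-\alpha_kb_k)$. Since
$\eu^{\pm\Arg(1-v)}\le1\mp\operatorname{Im}v+C|v|^2$ for $|v|\le1$, successive
conditioning gives $\E\eu^{\pm\pi h(y)}\le\prod_k(1+C/(n-k))\le n^C$. It remains
to note that $\sup|h|\le1+\max_{y\in\Z}|h(y)|$ and that $h$ has period $n$.
\end{proof}

Until Section~\ref{sec:jac} we consider the circular ensemble. We rescale the
circle to length $n$, call \emph{sites} the elements of $\Z+1/2$ modulo $n$,
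and write the points as $x_i=i+u_i$ with $u_{i+n}=u_i$. Let $\Omega$ be the set
of all $u$ whose gaps $x_{i+1}-x_i$ are positive, let $\bar u$ be the mean of
$u$, and let
\[
 H(u)=\sum_{\{i,j\}}V(x_j-x_i),\qquad V(y)=-\beta\log|\sin(\pi y/n)|,
\]
where the sum is over pairs of distinct sites. Note that $|u_i-\bar u|\le n$ on
$\Omega$. Let $u$ have density proportional to
\begin{equation}\label{eq:lift}
 \exp\big(-H(u)-\tfrac12mn\bar u^2\big)\quad\text{on }\Omega,
 \qquad m=\frac{\pi\beta}{L}\coth(\pi L),
\end{equation}
and let $\sigma$ be independent and uniform on $[0,n)$. The gaps have density
proportional to $\eu^{-H}$, and $x_{1/2}+\sigma$ is uniform modulo $n$ and
independent of them. Hence the points $\eu^{2\pi\iu(x_i+\sigma)/n}$ form a
circular $\beta$-ensemble, and it suffices to sample the entries of $u$. The
value of $h$ at $x_i+\sigma$ is $1/2-(u_i-\bar u)$, and $\bar u$ is Gaussian
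with variance at most $1$. Lemma~\ref{lem:rigid} therefore gives
\begin{equation}\label{eq:rigid}
 \Prob\big(\max_i|u_i|>s\big)\le n^C\eu^{-cs}.
\end{equation}

\section{An auxiliary field for the long-range repulsion}\label{sec:field}

We identify a circulant matrix with its eigenvalues, indexed by the frequencies
$k\in(2\pi/n)\Z$ in $(-\pi,\pi]$. Let $W$ be the circulant matrix with entries
$w_{i-j}$, where
\[
 w_r=\sum_{l\in\Z}\frac{\beta}{(r+ln)^2+L^2},\qquad\text{so that}\qquad
 W(k)=\frac{\pi\beta}{L}\,\frac{\cosh(L(\pi-|k|))}{\sinh(\pi L)}
\]
by Poisson summation. In particular $W(0)=m$. We also set
\[
 Q(k)=\pi\beta|k|,\qquad A=Q+W,\qquad
 \Gamma=\frac1Q-\frac1A=\frac{W}{AQ}\quad(k\ne0).
\]
At low frequencies $Q$ approximates the Hessian of $H$ at $u=0$. Adding $W$
removes its kink at $k=0$, which is responsible for the long range of the
interaction.

We write $\Gamma$ as a sum of localized terms. Let
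$\tau(t)=\eu^{-1/t}/(\eu^{-1/t}+\eu^{-1/(1-t)})$, and let
$\vartheta(s)=\cos(\frac\pi2\tau(|\log_2s|))$ on $[1/2,2]$ and $\vartheta=0$
elsewhere. Then $\sum_{q\in\Z}\vartheta(2^{-q}s)^2=1$ for $s>0$, and
$\vartheta$ is of Gevrey class $2$, that is,
$|\vartheta^{(r)}|\le C^{r+1}r!^2$. Put $k_q=2^{q+1}\pi/n$ and $D_q=n/2^{q+2}$,
and let $q_*$ be the smallest $q$ with $k_q\ge\ell^2/L$. For each pair
$p=(q,t)$ with $0\le q\le q_*$ and $t\in D_q\Z$ modulo $n$, define the real
trigonometric polynomial
\[
 \psi_p(y)=\frac{\sqrt{D_q}}{n}\sum_{k\ne0}\vartheta(|k|/k_q)
 \sqrt{\Gamma(k)}\,\eu^{\iu k(y-t)} .
\]
We call $D_q$ its \emph{scale} and $t$ its \emph{center}. There are at most $n$
indices $p$ and at most $2\ell$ scales, and every scale is at least
$cL/\ell^2$. Let $T$ be the matrix with entries $T_{ip}=\psi_p(i)$. Two
frequencies of $\psi_p$ differ by less than $2\pi/D_q$, so summing over $t$
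gives
\begin{equation}\label{eq:frame}
 TT^{T}=\Theta\Gamma,\qquad \Theta(k)=\sum_{q=0}^{q_*}\vartheta(|k|/k_q)^2 .
\end{equation}
Here $\Theta\Gamma$ is zero at $k=0$, we have $0\le\Theta\le1$, and $\Theta=1$
for $0<|k|\le\ell^2/L$.

\begin{lemma}\label{lem:atoms}
Let $\psi=\psi_p$ have scale $D$ and center $t$, and let
$e(y)=\exp(-c\sqrt{d(y-t)/D})$. Then
\[
 |\psi^{(r)}|\le CD^{-r}e\quad(0\le r\le3),\qquad
 |Q\psi|\le CD^{-1}e,\qquad |A\psi|\le C\ell^2L^{-1}e .
\]
These functions can be evaluated to within $\eu^{-\ell^3}$ in $\poly(\ell)$
operations.
\end{lemma}

\begin{proof}
Since $k_qD=\pi/2$, Poisson summation shows that $\psi(t+y)$ is the
$n$-periodization of
\[
 \frac1{\sqrt{8\pi}}\int\vartheta(|s|)\sqrt{k_q\Gamma(k_qs)}\,
 \eu^{\iu\pi sy/(2D)}\,ds .
\]
Let $\lambda=Lk_q\le2\ell^2$. For complex $s$ within $1/10$ of $[1/2,2]$ we have
$W(k_qs)=(\pi\beta/L)\eu^{-\lambda s}(1+O(\eu^{-L}))$ and
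$\operatorname{Re}(\lambda s+\eu^{-\lambda s})\ge c(1+\lambda)$, as one sees by
treating $\lambda\le5$ and $\lambda>5$ separately. Thus
$\sqrt{k_q\Gamma(k_qs)}$ is holomorphic and bounded by $C$ there, and
$|A(k_qs)|\le C\ell^2/L$. The amplitude in the integral is therefore of Gevrey
class $2$, uniformly in $q$. Integrating by parts about $c\sqrt{|y|/D}$ times
gives the bound on $\psi$, and the other bounds follow after inserting the
factors $(\iu k_qs)^r$, $Q$ or $A$. To evaluate these functions, keep the terms
of the periodization with $|y|\le\ell^7D$ and use the trapezoidal rule with
step $\ell^{-7}$. By Poisson summation again, its error is a sum of values of
the integral at distance at least $\ell^7D$ from the origin.
\end{proof}

For a vector $z=(z_p)$ define the \emph{field} $J=ATz$. We give $(u,z)$ the
joint density proportional to
\begin{equation}\label{eq:joint}
 \exp\Big(-H(u)-\tfrac12\ip u{Wu}+\ip Ju-\tfrac12\ip{Tz}{ATz}
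 -\tfrac12\|z\|_2^2\Big),\qquad u\in\Omega,
\end{equation}
and we set
\[
 \mathcal U=\{u:|u_i|\le\ell^2\text{ for all }i\},\qquad
 \mathcal Z=\{z:|z_p|\le\ell^2\text{ for all }p\}.
\]

\begin{lemma}\label{lem:joint}
Under \eqref{eq:joint} the law of $u$ is close to \eqref{eq:lift}, and the
events $u\notin\mathcal U$ and $z\notin\mathcal Z$ have negligible probability.
\end{lemma}

\begin{proof}
Let $\widetilde Q=A/(1+A\Theta\Gamma)$. By \eqref{eq:frame}, given $u$ the
vector $z$ is Gaussian with covariance $(I+T^TAT)^{-1}\preceq I$ and mean
$T^T\widetilde Qu$. Integrating it out produces a constant times
$\exp(\frac12\ip u{(A-\widetilde Q)u})$. The marginal density of $u$ is thus
proportional to $\exp(-H-\frac12\ip u{(\widetilde Q-Q)u})$. Now
$\widetilde Q-Q$ equals $m$ at $k=0$ and vanishes where $\Theta=1$. At the
remaining frequencies it lies between $0$ and $W(k)\le C\eu^{-\ell^2}$. As
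$\|u-\bar u\|_2^2\le n^3$, the first claim follows. By Lemma~\ref{lem:atoms},
the conditional mean of $z_p$ is, up to a negligible term,
$\ip{Q\psi_p}u=O(\max_i|u_i|)$. The second claim now follows from
\eqref{eq:rigid}.
\end{proof}

Lemma~\ref{lem:atoms} has two consequences for $z\in\mathcal Z$. First,
\begin{equation}\label{eq:J}
 |J_i|\le C\ell^5/L .
\end{equation}
Second, $J_i$ changes negligibly if we drop every $\psi_p$ whose center is more
than $\ell^4$ times its scale away from $i$. Computing $J$ with negligible error
on an interval of length at most $6B$ therefore requires at most
\begin{equation}\label{eq:count}
 \sum_q\big(6B/D_q+2\ell^4+1\big)\le C\ell^8
\end{equation}
entries of $z$.

\section{Sampling the eigenvalues given the field}\label{sec:inner}

In this section $z\in\mathcal Z$ is fixed, and $\mu_z$ is the law of $u$ given
$z$ and the event $u\in\mathcal U$. We first split its energy into a part of
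finite range and a small remainder, then show that the former forgets its
boundary conditions, and finally describe the sampler. A negligible change of
$J$ changes $\mu_z$ negligibly, so here we do not distinguish $J$ from its
computed value.

\subsection{Splitting the energy}

Let $U_r(t)=V(r+t)-w_rt^2/2$. We have
$\ip u{Wu}=m\|u\|_2^2-\sum_{\{i,j\}}w_{i-j}(u_i-u_j)^2$,
$\sum_i(u_{i+r}-u_i)=0$ and $V'(n/2)=0$. Hence $\mu_z$ has density proportional
to $\eu^{-E_0-E_1}$ on $\Omega\cap\mathcal U$, where
\begin{align*}
 E_0(u)&=\sum_i\big(\tfrac12mu_i^2-J_iu_i\big)
        +\sum_i\sum_{r=1}^RU_r(u_{i+r}-u_i),\\
 E_1(u)&=\sum_{\{i,i+r\}:\ R<r\le n/2}\widetilde U_r(u_{i+r}-u_i),
 \qquad \widetilde U_r(t)=U_r(t)-V(r)-V'(r)t .
\end{align*}
Recall that $V''(y)=\beta\sum_l(y+ln)^{-2}$, and let $|t|\le2\ell^2$. If
$r\le R$ and $r+t>0$, then \eqref{eq:param} and $n\ge L^2$ give
\[
 U_r''(t)\ge\frac\beta{(r+2\ell^2)^2}-\frac\beta{r^2+L^2}-\frac C{n^2}
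 \ge\frac{cL^2}{R^4}-\frac C{L^4}>0 .
\]
Thus every term of $E_0$ is convex on $\Omega\cap\mathcal U$. If $R<r\le n/2$,
then $|V'''(r+t)|\le C/r^3$ and $0\le V''(r)-w_r\le CL^2/r^4$, so that
\begin{equation}\label{eq:tail}
 |\widetilde U_r(t)|\le C\Big(\frac{\ell^6}{r^3}+\frac{\ell^4L^2}{r^4}\Big)
 \le\frac{C\ell^4L^2}{Rr^3}.
\end{equation}

\subsection{The system of finite range}

Let $I$ be an interval of sites with $R\le|I|\le6B$. A \emph{boundary
condition} $\xi$ assigns values in $[-\ell^2,\ell^2]$ to the $R$ sites on each
side of $I$, with positive gaps within each side. Let $\mu_I^\xi$ be the
conditional law of $(u_i)_{i\in I}$, given these values, for the density
proportional to $\eu^{-E_0}$ on $\Omega\cap\mathcal U$.

\begin{lemma}\label{lem:block}
A law close to $\mu_I^\xi$ can be sampled in $\poly(\ell)$ operations, given
$J$ on $I$. If $\|\xi-\xi'\|_\infty\le\eta$, then the total variation distance
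between $\mu_I^\xi$ and $\mu_I^{\xi'}$ is at most $\poly(\ell)\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $E$ be the sum of the $\poly(\ell)$ terms of $E_0$ that involve $I$. By gaps
we mean those inside $I$ and the two at its ends. We have $E\ge-\poly(\ell)$,
and $E\le\poly(\ell)$ if all gaps are at least $1/8$. The linear interpolation
$u^\circ$ between the two boundary values adjacent to $I$ has gaps at least
$1/2$. Proposition~\ref{prop:lv} therefore applies with
$y=(1-\ell^{-2}/8)u^\circ$ and $P=\poly(\ell)$.

We may assume that $\delta=\sqrt\eta\le1/4$. By convexity, the map
$u\mapsto(1-\delta)u+\delta u^\circ$ increases $E$ by at most
$\delta\poly(\ell)$, and its Jacobian is $(1-\delta)^{|I|}$. Its image, on which
all gaps are at least $\delta/2$, thus has probability at least
$1-\delta\poly(\ell)$. The same holds for $\xi'$. Hence, under both laws, all
the gaps computed with $\xi$ and with $\xi'$ are at least $\delta/4$ with
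probability at least $1-\delta\poly(\ell)$. On this event the two energies
differ by at most $\poly(\ell)\eta/\delta$.
\end{proof}

The Hessian of $E_0$ is unbounded near collisions. To prove decay of
correlations we therefore integrate by parts against a function of the
positions $x_i$, which cancels the singularity.

\begin{lemma}\label{lem:decay}
Let $S\subset I$ be an interval of $R$ sites, with at least $B$ further sites of
$I$ on each side. The laws of $(u_i)_{i\in S}$ under $\mu_I^\xi$ and
$\mu_I^{\xi'}$ are close, uniformly in $\xi$ and $\xi'$.
\end{lemma}

\begin{proof}
The entrywise maximum of two boundary conditions is a boundary condition, so we
may assume that $\xi\le\xi'$. A convex function of $u_j-u_i$, possibly with
infinite values, is submodular. Hence the two densities $f$ and $g$ satisfy
$f(u\wedge v)g(u\vee v)\ge f(u)g(v)$. By the Holley--Preston theorem
\cite{preston}, this inequality implies that there is a coupling with
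$u\sim\mu_I^\xi$, $u'\sim\mu_I^{\xi'}$ and $u\le u'$. Put
$\Delta_i=\E(u_i'-u_i)\ge0$.

Let $I_0$ be an interval such that $I_1$, obtained by adding $3R$ sites on each
side, is contained in $I$. We claim that
\begin{equation}\label{eq:halve}
 \sum_{i\in I_0}\Delta_i\le\frac12\sum_{i\in I_1}\Delta_i .
\end{equation}
Take a smooth $\chi\colon\R\to[0,1]$ that equals $1$ within distance $\ell^2$ of
$I_0$, vanishes beyond distance $R$, and satisfies $|\chi'|\le C/R$ and
$|\chi''|\le C/R^2$. The function
$\Xi=\sum_{i\in I}(\chi(x_i)\partial_iE_0-\chi'(x_i))$ equals
\begin{multline*}
 \sum_i\big(\chi(x_i)(mu_i-J_i)-\chi'(x_i)\big)\\
 +\sum_i\sum_{r=1}^R\big(\chi(x_{i+r})-\chi(x_i)\big)
 \big(V'(x_{i+r}-x_i)-w_r(u_{i+r}-u_i)\big)
\end{multline*}
and depends only on the sites in $I_1$. By \eqref{eq:J}, the derivative of the
first sum with respect to $u_i$ is $m\chi(x_i)+O(1/R)$. The product
$(\chi(y)-\chi(x))V'(y-x)$ is a divided difference of $\chi$ times the smooth
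function $(y-x)V'(y-x)$. Its derivatives are thus $O(R^{-2})$, and $u_i$ occurs
in $2R$ such products. The terms with $w_r$ contribute at most
$C\sum_{r\le R}w_r(r+\ell^2)/R\le C(\log\ell)/R$. Since $R=\ell^4L$, we obtain
$|\partial_i\Xi-m\chi(x_i)|\le m/2$. Integrating along the segment from $u$ to
$u'$ gives
\[
 \E\,\Xi(u')-\E\,\Xi(u)\ge m\sum_{i\in I_0}\Delta_i
 -\frac m2\sum_{i\in I_1}\Delta_i .
\]
On the other hand, $f$ vanishes at collisions and has integrable derivatives,
because $\beta>0$. If $f_i$ is the marginal density of $u_i$, integration by
parts gives
\[
 \E\,\Xi(u)=\sum_{i\in I}\big(\chi(i-\ell^2)f_i(-\ell^2)
 -\chi(i+\ell^2)f_i(\ell^2)\big),
\]
and similarly for $u'$. From $u_i\le u_i'$ we get $g_i(\ell^2)\ge f_i(\ell^2)$
and $g_i(-\ell^2)\le f_i(-\ell^2)$. Thus $\E\,\Xi(u')\le\E\,\Xi(u)$, which
proves \eqref{eq:halve}.

Apply \eqref{eq:halve} $\ell^2$ times, starting from the sites within distance
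$R$ of $S$. This is possible because $R+3R\ell^2\le B$. As
$\Delta_i\le2\ell^2$, the sum of $\Delta_i$ over these sites is negligible. By
Markov's inequality, except with negligible probability the boundary conditions
that $u$ and $u'$ induce on $S$ differ negligibly. The two laws of
$(u_i)_{i\in S}$ are the mixtures of the corresponding conditional laws, so
Lemma~\ref{lem:block} applied to $S$ completes the proof.
\end{proof}

\subsection{Local sampling}

\begin{proposition}\label{prop:site}
There is a procedure $\textsc{Site}(i)$ with values in $[-\ell^2,\ell^2]$,
determined by $z\in\mathcal Z$ and by a family of random numbers, such that the
law of $(\textsc{Site}(i))_i$ is close to $\mu_z$, uniformly in $z$. A call
takes $\poly(\ell)$ operations and reads at most $C\ell^{14}$ entries of $z$.
\end{proposition}

\begin{proof}
Divide the sites, in cyclic order, into intervals $S_1,F_1,S_2,F_2,\dots$ with
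$|S_\nu|=R$ and $B\le|F_\nu|\le2B$. A state has one coordinate for each
$S_\nu$, which holds the values of $u$ there, and one for each $F_\nu$, which
holds a \emph{seed}, that is, the random numbers for one run of the sampler in
Lemma~\ref{lem:block}. The values on $F_\nu$ are the output of that run with the
boundary condition held by $S_\nu$ and $S_{\nu+1}$. In the initial state we
allow explicit values in place of seeds. Finding one entry of $u$ requires at
most three coordinates.

The $\nu$th update of a sweep overwrites the three coordinates of
$I_\nu=F_{\nu-1}\cup S_\nu\cup F_\nu$. A proposal consists of two fresh seeds and
the restriction to $S_\nu$ of a sample from $\mu_{I_\nu}^0$, drawn with
Lemma~\ref{lem:block}. Making a proposal reads no coordinate. Under $E_0$ the
intervals $F_{\nu-1}$ and $F_\nu$ are independent given all other sites. Hence,
by Lemma~\ref{lem:decay}, the proposed values on $I_\nu$ have a law close to
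$\mu_{I_\nu}^\xi$, where $\xi$ is the current boundary condition.

We reweight the proposal by $\eu^{-E_1}$ with Lemma~\ref{lem:reject}. Choose a
uniform site of $I_\nu$, a uniform direction, and a distance $r\in(R,n/2]$ with
probability at least $cR^2/r^3$. For the distance, pick the range
$(2^lR,2^{l+1}R]$ with probability proportional to $4^{-l}$ and then a uniform
admissible element of it. Each pair in $E_1$ that meets $I_\nu$ is selected with
an explicit probability, which is at least $cR^2/(Br^3)$. The estimate is minus
the term of the selected pair, divided by this probability. By \eqref{eq:tail}
its modulus is at most $C\ell^4L^2B/R^3\le C\ell^{-2}$, so we may take
$\kappa=1/\ell$. The new values on $I_\nu$ then have a law close to their
conditional law under $\mu_z$, and the other values do not change. Each update
therefore moves $\mu_z$ negligibly.

An estimate reads at most six coordinates, so Lemma~\ref{lem:back} applies with
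$N=6N_0$, $K=6\ell^2$ and $M=36\ell^6$. Let $\textsc{Site}(i)$ be the value of
$u_i$ found by backward evaluation, or $0$ if an evaluation aborts. A call
executes at most $3M$ updates and needs $J$ only on their intervals $I_\nu$. The
bound on the number of entries of $z$ follows from \eqref{eq:count}.
\end{proof}

\section{Sampling the field}\label{sec:outer}

Fix $p$, and let $\psi=\psi_p$, $D$, $t$ and $e$ be as in
Lemma~\ref{lem:atoms}. By \eqref{eq:joint}, the logarithm of the marginal
density of $z$ has derivative
\begin{equation}\label{eq:score}
 -z_p+\E\big[\ip\psi{Au-J}\,\big|\,z\big]
\end{equation}
with respect to $z_p$. The random variable $\ip\psi{Au-J}$ is not small, and at
the largest scales it involves all the sites. We replace it by a small one with
the same conditional mean. Let
\[
 \Psi(x,y)=\frac\pi n\big(\psi(x)-\psi(y)\big)\cot\frac{\pi(x-y)}n ,
\]
which is smooth and satisfies $\Psi(x,x)=\psi'(x)$. For sites $i$ and $j$ define
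\begin{align}
 X_{ij}={}&\big(\psi(i)-\psi(x_i)\big)\,w_{i-j}\,(u_j-J_i/m)
 +\delta_{ij}\Big(1-\frac\beta2\Big)\big(\psi'(x_i)-\psi'(i)\big)\notag\\
 &+\frac\beta2\big(\Psi(x_i,x_j)-\Psi(i,j)-u_i\partial_1\Psi(i,j)
 -u_j\partial_2\Psi(i,j)\big).\label{eq:X}
\end{align}
This depends only on $u_i$, $u_j$ and $J_i$.

\begin{lemma}\label{lem:loop}
We have $\E[\ip\psi{Au-J}\mid z]=\E[\sum_{i,j}X_{ij}\mid z]$. Moreover, for
$z\in\mathcal Z$ and $u\in\mathcal U$,
\begin{equation}\label{eq:Xbound}
 |X_{ij}|\le\frac{C\ell^7}{L}\,\frac{e(i)+e(j)}{D\,(1+d(i-j))}.
\end{equation}
\end{lemma}

\begin{proof}
Given $z$, the density of $u$ is proportional to
$\exp(-H-\frac12\ip u{Wu}+\ip Ju)$ and vanishes on the boundary of $\Omega$.
Integrate by parts against the vector field $(\psi(x_i))_i$. Since
$\sum_i\psi(x_i)\partial_iH=-\frac\beta2\sum_{i\ne j}\Psi(x_i,x_j)$, the
quantity
\[
 \frac\beta2\sum_{i,j}\Psi(x_i,x_j)+\Big(1-\frac\beta2\Big)\sum_i\psi'(x_i)
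 -\sum_i\psi(x_i)(Wu-J)_i
\]
has conditional mean zero. Adding it to
$\ip\psi{Au-J}=\ip{Q\psi}u+\ip\psi{Wu-J}$ gives
\begin{equation}\label{eq:added}
 \sum_i\big(\psi(i)-\psi(x_i)\big)(Wu-J)_i
 +\Big(1-\frac\beta2\Big)\sum_i\psi'(x_i)
 +\frac\beta2\sum_{i,j}\Psi(x_i,x_j)+\ip{Q\psi}u .
\end{equation}
If $\psi$ is replaced by $\eu^{\iu kx}$ with $k=2\pi r/n$ and $0<r<n$, then in
terms of $\zeta_1=\eu^{2\pi\iu x/n}$ and $\zeta_2=\eu^{2\pi\iu y/n}$ we have
\[
 \Psi(x,y)=\frac{\iu\pi}n\Big(\zeta_1^r
 +2\sum_{l=1}^{r-1}\zeta_1^{r-l}\zeta_2^l+\zeta_2^r\Big).
\]
Only the first term survives when $y$ is summed over the sites. By linearity and
conjugation,
\begin{equation}\label{eq:conj}
 \sum_j\Psi(x,j)=\widetilde\psi(x),
\end{equation}
where $\widetilde\psi$ is obtained from $\psi$ with the Fourier multiplier
$\iu\pi\sign k$. It follows that $\sum_{i,j}\Psi(i,j)=0$ and
$\beta\sum_j\partial_1\Psi(i,j)=-(Q\psi)(i)$. Since $\Psi$ is symmetric,
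$\sum_i\psi'(i)=0$ and $\sum_jw_{i-j}=m$, the expression \eqref{eq:added} equals
$\sum_{i,j}X_{ij}$.

For the bound, recall that $D\ge cL/\ell^2$, so that $e$ changes by a bounded
factor over a distance $\ell^2$. Write $d=d(i-j)$. We have
$w_{i-j}\le C/(L^2+d^2)\le C/(L(1+d))$, and $|u_j-J_i/m|\le C\ell^5$ by
\eqref{eq:J}. Together with $|\psi(i)-\psi(x_i)|\le C\ell^2e(i)/D$, this bounds
the first term of \eqref{eq:X}. The second is at most
$C\delta_{ij}\ell^2e(i)/D^2$. Within distance $\ell^2$ of $i$ and $j$, the
second derivatives of $\Psi$ are at most
\[
 C\,\frac{e(i)+e(j)}{D^2(D+d)} .
\]
For $d\le D$ this follows by writing the divided difference of $\psi$ as an
average of $\psi'$, and for $d>D$ from the product rule. The third term of
\eqref{eq:X} is a Taylor remainder, and so is at most $C\ell^4$ times this
bound. Using $1/D\le C\ell^2/L$ gives \eqref{eq:Xbound}.
\end{proof}

\begin{proposition}\label{prop:field}
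There is a procedure $\textsc{Field}(p)$ with values in $[-\ell^2,\ell^2]$,
determined by a family of random numbers, such that the law of
$(\textsc{Field}(p))_p$ is close to that of $z$ under \eqref{eq:joint}. A call
takes $\poly(\ell)$ operations.
\end{proposition}

\begin{proof}
The state is $z\in\mathcal Z$, and a sweep updates each $z_p$ once. We describe
the update, bound the number of coordinates that it reads, and show that it
almost preserves the law of $z$.

Choose a uniform site within distance $\ell^4D$ of $t$. Choose a second site by
drawing a uniform dyadic range for $1+d(i-j)$ and a uniform site in that range,
and exchange the two sites with probability $1/2$. The ordered pair $(i,j)$ is
obtained with an explicit probability $\omega_{ij}$, which is at least
$c/(\ell^5D(1+d(i-j)))$ when it is not zero. By \eqref{eq:Xbound}, the pairs
with $\omega_{ij}=0$ make a negligible contribution on $\mathcal U$, and for the
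others $|X_{ij}|/\omega_{ij}\le C\ell^{12}/L$.

Let $Y(s)$ be $X_{ij}/\omega_{ij}$ computed with $z_p$ replaced by $s$, where
$u_i$ and $u_j$ are supplied by \textsc{Site} with one fresh family of random
numbers. Let $\widetilde g(s)=\E Y(s)$. The update applies
Lemma~\ref{lem:reject} with a standard Gaussian proposal $s$, conditioned on
$|s|\le\ell^2$, and with the estimate $sY(vs)$, where $v$ is uniform on $[0,1]$.
The estimate has modulus at most $\kappa=\ell^{15}/L=\ell^{-17}$. The new value
of $z_p$ thus has a law close to the one with density
\[
 \widetilde f(s)\propto\exp\Big(-\frac{s^2}2+\int_0^s\widetilde g\Big),
 \qquad|s|\le\ell^2,
\]
and the integral here is at most $\kappa$ in modulus. By
Proposition~\ref{prop:site} and \eqref{eq:count}, an estimate reads at most
$\ell^{15}$ coordinates. Lemma~\ref{lem:back} therefore applies with
$N=\ell^{15}N_0$ and $K=\ell^{17}$, because $\E N\le3\ell^{-2}$. Let
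$\textsc{Field}(p)$ be the backward evaluation of $z_p$, or $0$ if it aborts.

By Lemma~\ref{lem:joint}, it remains to prove that an update moves the law of
$z$ given $z\in\mathcal Z$ negligibly. Let $f$ be the conditional density of
$z_p$ under this law, given the other coordinates. By \eqref{eq:score} and
Lemma~\ref{lem:loop} we have $(\log f)'(s)=-s+g(s)$, where
$g=\E[\sum X_{ij}\mid z]$. On $\Omega$ we have
$|\sum X_{ij}|\le n^C(1+|\bar u|)$. Since $J$ has mean zero, $\bar u$ is still a
centered Gaussian of variance at most $1$ given $z$. The Cauchy--Schwarz
inequality and Proposition~\ref{prop:site} now give
\begin{equation}\label{eq:bias}
 |g-\widetilde g|\le n^C\,\Prob(u\notin\mathcal U\mid z)^{1/2}+C\eu^{-c\ell^2}.
\end{equation}
The density $\widetilde f$ is within constant factors of the Gaussian one, so
$\int_s^{\ell^2}\widetilde f\le C\widetilde f(s)$ for $s\ge0$, and similarly for
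$s\le0$. The ratio $\rho=f/\widetilde f$ satisfies
$\rho'=(g-\widetilde g)\rho$ and $\int\rho\widetilde f=1$, whence
\[
 \int|f-\widetilde f|\le2\int|\rho-\rho(0)|\,\widetilde f
 \le C\int|\rho'|\,\widetilde f=C\int|g-\widetilde g|\,f .
\]
By \eqref{eq:bias}, Jensen's inequality and Lemma~\ref{lem:joint}, the average
of the right-hand side over the other coordinates is negligible.
\end{proof}

\section{Sampling individual eigenvalues}

\subsection{The circular ensembles}

\begin{theorem}\label{thm:main}
For every $\beta>0$ there is a randomized algorithm that, given $n\ge2$ and
$0<\varepsilon<1/2$, answers any request $j\in\{1,\dots,n\}$ with a number
$\widehat\theta_j$, and has the following properties.
\begin{enumerate}
\item[(i)] There is no preprocessing, and each request takes at most
$C\log^\gamma(n/\varepsilon)$ operations, where $\gamma$ is an absolute constant
and $C$ depends only on $\beta$.
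\item[(ii)] The answer $\widehat\theta_j$ depends only on $j$ and on one family
of random numbers, and not on the other requests.
\item[(iii)] The law of $(\widehat\theta_1,\dots,\widehat\theta_n)$ is within
$\varepsilon$ of \eqref{eq:cbe} in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge L^2$. We use the uniform shift $\sigma$, one family of random numbers
for \textsc{Field}, and one further family for \textsc{Site}, all independent.
A random number is generated when it is first needed, and is stored in a binary
trie under an address of $O(\ell)$ bits that specifies its family, sweep, update
and position. A request $j$ is handled as follows.
\begin{enumerate}
\item Whenever $x_i$ is needed, compute it as $i+\textsc{Site}(i)$. Whenever
this call reads $z_p$, compute it as $\textsc{Field}(p)$.
\item Among the $i\in\Z+1/2$ with $|i+\sigma-n|\le\ell^2+1$, find the smallest,
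say $i_0$, for which $x_i+\sigma\ge n$.
\item Return $\widehat\theta_j=2\pi(x_{i_0+j-1}+\sigma-n)/n$.
\end{enumerate}
Properties (i) and (ii) follow from Propositions~\ref{prop:site}
and~\ref{prop:field}. By the same propositions and Lemma~\ref{lem:joint}, the
law of $(\textsc{Site}(i))_i$ is close to \eqref{eq:lift}. For
$u\in\Omega\cap\mathcal U$, the number returned is the $j$th smallest of the
angles $2\pi(x_i+\sigma)/n$ reduced to $[0,2\pi)$. This proves (iii).

If $n<L^2$, then $n\le\poly(\ell)$ and we can afford to draw all the gaps at
each request, always from the same random numbers. The function $H$ is convex on
the simplex $\{u\in\Omega:u_{1/2}=0\}$, and Proposition~\ref{prop:lv} applies
with $y=0$ and $P=\poly(\ell)$.
\end{proof}

\begin{remark}
By (ii) and (iii), the transcript of any adaptive sequence of requests is within
$\varepsilon$ in total variation of the transcript for an exact sample, however
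long the sequence is. By bisection on $j$, the number of eigenvalues in any arc
is also available in $\poly(\ell)$ operations.
\end{remark}

\subsection{The Jacobi ensembles}\label{sec:jac}

\begin{theorem}\label{thm:jac}
For every $\beta>0$ and $a,b\ge0$, Theorem~\ref{thm:main} holds for the law
\eqref{eq:jac}, with $n$ even, $1\le j\le n/2$, and $C$ depending on
$\beta,a,b$.
\end{theorem}

\begin{proof}
Restrict $\Omega$ to odd vectors, $u_{-i}=-u_i$, and put
$\theta_j=2\pi x_{j-1/2}/n$. Since $V(2y)-V(y)-V(y-n/2)$ is constant, the
density \eqref{eq:jac} is proportional to $\exp(-\frac12H_*(u))$, where
\[
 H_*(u)=H(u)+\sum_iV_0(x_i),\qquad
 V_0(y)=\Big(\frac a\beta-\frac12\Big)V(y)
 +\Big(\frac b\beta-\frac12\Big)V(y-n/2).
\]
The free variables are the $u_i$ with $0<i<n/2$. We have $\bar u=0$, no shift is
needed, and \eqref{eq:rigid} follows from Lemma~\ref{lem:rigid}. The function
$H_*$ is convex on odd vectors because $a,b\ge0$, which settles the case
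$n<L^2$. For $n\ge L^2$ we go through the three parts of the construction.

\emph{The field.} Replace $\psi_p(y)$ by $(\psi_p(y)-\psi_p(-y))/\sqrt2$, which
has the two centers $\pm t$, and $e(y)$ by $e(y)+e(-y)$. In \eqref{eq:joint}
replace $H$ by $H_*/2$ and $\ip\cdot\cdot$ by $\frac12\ip\cdot\cdot$. With
respect to this inner product \eqref{eq:frame} holds on odd vectors, so
Lemma~\ref{lem:joint}, \eqref{eq:J} and \eqref{eq:count} are unchanged.

\emph{The eigenvalues given the field.} The two parts of the energy are now
$\frac12(E_0+\sum_iV_0(x_i))$ and $\frac12E_1$. The first is convex. Indeed, if
$0<2i\le R$, the term of the pair $\{-i,i\}$ is
$\frac12V(2x_i)-w_{2i}u_i^2$. Together with $V_0(x_i)+mu_i^2/2$ it gives, up to
a constant,
\[
 \frac a\beta V(x_i)+\frac b\beta V(x_i-n/2)+\Big(\frac m2-w_{2i}\Big)u_i^2,
\]
which is convex since $w_{2i}\le C/L^2$. The same holds near $n/2$, and at the
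other sites $|V_0''(x_i)|\le C/R^2\le m$. Divide the sites $0<i<n/2$ into
$F_0,S_1,F_1,\dots$ as before, but begin and end with intervals $F_\nu$ of
length between $2B$ and $3B$. The sampler of Lemma~\ref{lem:block} applies to an
interval that reaches $0$ or $n/2$ if we let $u^\circ$ vanish at that point. The
sites within distance $B$ of $S_\nu$ are at distance at least $B$ from $0$ and
$n/2$. On them the energy is $E_0$ plus the terms $V_0(x_i)$, which change
$\partial_i\Xi$ by $O(R^{-2})$. Lemma~\ref{lem:decay} thus holds on this
interval. Being uniform in the boundary condition, it holds on $I_\nu$ by
conditioning. In the estimate for $E_1$ we select a pair together with its
mirror image, and Proposition~\ref{prop:site} follows as before.

\emph{Sampling the field.} An odd $\psi$ of period $n$ vanishes at $0$ and
$n/2$, so the integration by parts in Lemma~\ref{lem:loop} has no boundary term,
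even when $a=0$ or $b=0$. The potential $V_0$ adds $\sum_i\varphi(x_i)$ to
\eqref{eq:added}, where
\[
 \varphi(y)=-\psi(y)V_0'(y)=\Big(a-\frac\beta2\Big)\Psi(y,0)
 +\Big(b-\frac\beta2\Big)\Psi(y,n/2).
\]
Since $\psi(0)=\psi(n/2)=0$, Lemma~\ref{lem:atoms} gives
$|\varphi'|\le Ce/D^2$. We may therefore add $\varphi(x_i)-\varphi(i)$ to
$X_{ii}$ without affecting \eqref{eq:Xbound}. By \eqref{eq:conj}, the derivative
\eqref{eq:score} becomes $-z_p+s_p+\frac12\E[\sum X_{ij}\mid z]$, with
\[
 s_p=\frac12\sum_i\varphi(i)
 =\frac12\Big(a-\frac\beta2\Big)\widetilde\psi(0)
 +\frac12\Big(b-\frac\beta2\Big)\widetilde\psi(n/2).
\]
The proof of Lemma~\ref{lem:atoms} applies to $\widetilde\psi$, so $|s_p|\le C$
and $s_p$ can be computed with negligible error. We center the Gaussian proposal
at $s_p$ and halve the estimate. As $s_p$ is bounded, the tail inequality for
$\widetilde f$ still holds, and so does Proposition~\ref{prop:field}.

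The answer to the request $j$ is
$2\pi\big(j-\frac12+\textsc{Site}(j-\frac12)\big)/n$.
\end{proof}

\section{Conclusions}

For every fixed $\beta>0$, an eigenvalue of a circular ensemble, or of a Jacobi
ensemble with fixed $a,b\ge0$, can be sampled in a number of real operations
that is polynomial in $\log(n/\varepsilon)$, consistently with all the others
and with total variation error $\varepsilon$. The method has two ingredients: an
auxiliary field that screens the logarithmic interaction, and an integration by
parts showing that the coefficients of this field are weakly coupled.

The parameters in \eqref{eq:param} were chosen to keep the proofs short, and we
have not implemented the algorithm. It remains to find a version that competes
with the Hessenberg methods at realistic orders. Our proofs also do not cover a
prescribed determinant in the circular case, which is treated in \cite{fr}, or
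ensembles with a soft edge, such as the Hermite ensembles, whose density of
eigenvalues is not uniform.

\end{document}
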